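# A SHORT CONVERGENCE PROOF FOR PROXIMAL POINT LEARNING OF GENERALIZED GRAPH LAPLACIANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deng and So proposed an inexact proximal point algorithm (PPA) for learning a generalized graph Laplacian (GGL), and their main theorem states that it converges linearly. In this paper, we prove that theorem from a single inequality, which is obtained by evaluating the dual function of each subproblem at one explicit point. The argument needs no exact proximal points, strong duality for the subproblems, monotone operator theory or error bound theorems. It also shows that the tolerances need not be summable: any constant relative tolerance below $1/2$ gives a linear rate. We include a direct proof of the soft-thresholding reduction that precedes the algorithm.

***Index Terms***— Graph learning, generalized graph Laplacian, proximal point algorithm, weak duality, linear convergence

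## 1. INTRODUCTION

A weighted graph is a convenient model for positive dependence among many variables. One way to learn such a graph is to fit a Gaussian model whose precision matrix is a *generalized graph Laplacian* (GGL) [3]. For a symmetric $0$–$1$ matrix $A$ of permitted edges, the candidates form the set

$$\mathcal Q(A)=\{X\in\mathbb S^n_{++} : \text{for } i\ne j,\ X_{ij}\le 0,\text{ and } X_{ij}=0 \text{ if } A_{ij}=0\}.$$

With a symmetric data matrix $C$ and a penalty $\alpha\ge0$, the GGL problem reads

$$\min_{X\in\mathcal Q(A)}\ \operatorname{tr}(CX)-\log\det X+\alpha\sum_{i\ne j}|X_{ij}|. \tag{O}$$

Deng and So [2] reduce (O) by soft-thresholding and solve the reduced problem with an inexact proximal point algorithm (PPA), adapted from Wang, Sun and Toh [13]. They state that the reduction is exact, that the PPA converges, and, as their main result, that it converges linearly. The proofs are left to a full version, which we have not found.

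The established route to such a rate is Rockafellar's theory [9, 10], and it has four steps:

1. Strong duality for the subproblem converts the stopping criterion into a bound on the distance to the exact proximal point.
2. A general theorem gives convergence under summable errors.
3. An error bound or growth condition is verified for the problem at hand.
4. This condition yields a contraction for the exact step, which is transferred to the inexact step.

The analysis in [13] rests on this theory. So does that of Zhang, Zhang, Sun and Toh [14], who verify an error bound for a log-determinant problem with a polyhedral penalty. The simplest general treatment known to us is by Liao, Ding and Zheng [5, Thm. 5.3]. It takes the growth condition as a hypothesis and still passes through the exact proximal point.

We make two contributions. 1) We replace all four steps by one inequality for the computed iterates (Lemma 3). Both convergence theorems of [2] follow from it in a few lines, under weaker conditions on the tolerances. 2) We prove the soft-thresholding reduction by comparing two power series, without optimality conditions.

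Theorems 1–3 below are numbered as in [2], and Theorem 3 is the main one. All proofs are self-contained, and citations serve only to give credit. Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean or Frobenius inner product and norm.

## 2. SOFT-THRESHOLDING TECHNIQUE

Let $S=C-\alpha(\mathbf 1\mathbf 1^T-\mathbf I)$, and put

$$G=\{(i,j): i\ne j,\ S_{ij}\le0\},\qquad V=\{(i,j): i\neq j,\ A_{ij}=0\}.$$

The soft-thresholded matrix $C_\alpha$ is $S$ with its entries in $G$ set to zero. (In [2], $G$ also contains $(i,i)$ when $C_{ii}=0$. In that case neither problem below has a minimizer, under either convention.)

**Theorem 1.** *Problem (O) has the same infimum and the same minimizers as*

$$\begin{aligned}\min_{X\succ0}\quad&\operatorname{tr}(C_\alpha X)-\log\det X\\ \text{s.t.}\quad&X_{ij}\le0\ \text{ for } i\ne j,\qquad X_{ij}=0\ \text{ for }(i,j)\in G\cup V.\end{aligned}\tag{1}$$

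For $V=\emptyset$, Pavez, Egilmez and Ortega [8, Thm. 1] showed that the minimizer vanishes on $G$, using the KKT conditions and sign properties of inverse M-matrices; see also [4]. We use instead the monotonicity of the determinant on M-matrices, which goes back to Ostrowski [7], and prove it by a standard expansion of walk-sum type (cf. [6]).

*Proof.* On $\mathcal Q(A)$, the objective of (O) is $g(X)=\langle S,X\rangle-\log\det X$. Problem (1) minimizes the same $g$ over those members of $\mathcal Q(A)$ that vanish on $G$. Given $X\in\mathcal Q(A)$, let $X'$ be $X$ with its entries in $G$ set to zero. It suffices to show that $X'\succ0$, and that $g(X')<g(X)$ unless $X'=X$.

Let $c$ be the largest eigenvalue of $X$, and set $N=\mathbf I-X/c$ and $N'=\mathbf I-X'/c$. Then $0\le N'\le N$ entrywise, and the eigenvalues of $N$ lie in $[0,1)$. Hence $0\le\operatorname{tr}N'^p\le\operatorname{tr}N^p\to0$ as $p\to\infty$. Taking $p$ even shows that the eigenvalues of $N'$ lie in $(-1,1)$. Thus $X'\succ0$, and

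$$\log\det X'-\log\det X=\sum_{p\ge1}\frac{\operatorname{tr}N^p-\operatorname{tr}N'^p}{p}\ge\frac{\|X-X'\|^2}{2c^2},$$

where we kept only the term $p=2$. Finally, $\langle S,X-X'\rangle=\sum_{(i,j)\in G}S_{ij}X_{ij}\ge0$. ∎

## 3. PROXIMAL POINT ALGORITHM

We recall the method of [2], writing $C$ for $C_\alpha$ from now on. Let $E$ be the set of pairs $i<j$ outside $G\cup V$. Let $\mathcal A(X)=(X_{ij})_{i<j}$, and let $B$ extend a vector indexed by $E$ to all pairs $i<j$ by zeros. Then

$$\|\mathcal A^Ty\|\le\|y\|,\qquad B^TB=\mathbf I.\tag{2}$$

With slack variables $x$, and with $u=(X,x)$ ranging over $\mathcal K=\mathbb S^n_{++}\times\mathbb R^E_+$, Problem (1) becomes

$$\min_{u\in\mathcal K}\ f(X):=\langle C,X\rangle-\log\det X\quad\text{s.t.}\quad\mathcal A(X)+Bx=0.\tag{P}$$

(If the constraints are indexed by ordered pairs instead, the only change below is that $y^*_{ij}=R_{ij}$ in the proof of Lemma 2.)

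The point $(\mathbf I,0)$ is always feasible. The Lagrangian is

$$\mathcal L(u;y)=\langle C-\mathcal A^Ty,X\rangle-\log\det X-\langle B^Ty,x\rangle,$$

and the dual of (P) is *feasible* if some $y$ satisfies $C-\mathcal A^Ty\succ0$ and $B^Ty\le0$.

The algorithm starts from any $u^0\in\mathcal K$ and $\lambda_0>0$, and uses $\lambda_k=2^k\lambda_0$. Define

$$\Phi_k(u;y)=\mathcal L(u;y)+\frac{\|u-u^k\|^2}{2\lambda_k},\qquad\theta_k(y)=\min_{u\in\mathcal K}\Phi_k(u;y).$$

Iteration $k$ finds an approximate maximizer $y^{k+1}$ of $\theta_k$ and sets

$$\begin{aligned}X^{k+1}&=\tfrac12\big(W+(W^2+4\lambda_k\mathbf I)^{1/2}\big),&W&=X^k-\lambda_k(C-\mathcal A^Ty^{k+1}),\\x^{k+1}&=\max\{w,0\},&w&=x^k+\lambda_kB^Ty^{k+1}.\end{aligned}\tag{3}$$

We measure the inexactness by

$$e_k=\Big(2\lambda_k\big(\sup_y\theta_k(y)-\theta_k(y^{k+1})\big)\Big)^{1/2}.$$

In this notation, the two stopping criteria of [2] are

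$$e_k\le\nu_k,\tag{A}$$

$$e_k\le\delta_k\|X^{k+1}-X^k\|.\tag{B}$$

In [2], the nonnegative tolerances $\nu_k$ and $\delta_k$ are summable. As usual, convergence statements concern the infinite sequence obtained when the outer loop is not terminated.

The update (3) enters the analysis only through the familiar three-point inequality (cf. [1]).

**Lemma 1.** *For all $u\in\mathcal K$,*

$$\Phi_k(u;y^{k+1})\ge\theta_k(y^{k+1})+\frac{\|u-u^{k+1}\|^2}{2\lambda_k}.$$

*Proof.* The gradient of $\phi=\Phi_k(\cdot\,;y^{k+1})$ is $\lambda_k^{-1}(X-\lambda_kX^{-1}-W,\ x-w)$. By (3), we have $X^{k+1}\succ0$, the first component vanishes at $X^{k+1}$, and $\langle x^{k+1}-w,x-x^{k+1}\rangle\ge0$ for $x\ge0$. Hence $\langle\nabla\phi(u^{k+1}),u-u^{k+1}\rangle\ge0$. Since $\phi$ is $\lambda_k^{-1}$-strongly convex, we get $\phi(u)\ge\phi(u^{k+1})+\|u-u^{k+1}\|^2/(2\lambda_k)$. In particular, $\phi(u^{k+1})=\theta_k(y^{k+1})$. ∎

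## 4. CONVERGENCE ANALYSIS

We first record that (P) has a solution and a multiplier. These are the usual optimality conditions for M-matrix estimation [4, 11].

**Lemma 2.** *If the dual of (P) is feasible, then (P) has a unique solution $u^*=(X^*,x^*)$. With $\Sigma=(X^*)^{-1}$, the optimal value is $f^*=n+\log\det\Sigma$, and there is a $y^*$ such that*

$$\mathcal L(u;y^*)\ge\langle\Sigma,X\rangle-\log\det X\quad\text{for all }u\in\mathcal K.\tag{4}$$

*Proof.* Take a dual feasible $y$, with $C-\mathcal A^Ty\succeq\mu\mathbf I$ and $\mu>0$. For feasible $u$, we have $f(X)=\mathcal L(u;y)\ge\sum_i(\mu\sigma_i-\log\sigma_i)$, where the $\sigma_i$ are the eigenvalues of $X$. On a sublevel set of (P), these eigenvalues therefore stay in a compact subinterval of $(0,\infty)$. As $X$ determines $x$, a minimizer exists, and it is unique by strict convexity of $f$.

Let $R=\nabla f(X^*)=C-\Sigma$. Varying one diagonal entry of $X^*$ gives $R_{ii}=0$. Varying one symmetric pair of entries gives $R_{ij}\le0$ and $R_{ij}x^*_{ij}=0$ for $(i,j)\in E$. Put $y^*_{ij}=2R_{ij}$ for all $i<j$. Then $C-\mathcal A^Ty^*=\Sigma$, $B^Ty^*\le0$ and $\langle B^Ty^*,x^*\rangle=0$. This proves (4), with equality at $u^*$, and the equality gives the value of $f^*$. ∎

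We also use the classical inequality

$$\langle Z,X\rangle-\log\det X\ge n+\log\det Z\qquad(Z,X\succ0),\tag{5}$$

which is $t-\log t\ge1$ summed over the eigenvalues of $Z^{1/2}XZ^{1/2}$.

Let $d_k=\|u^k-u^*\|$, and let $\rho$ be the largest eigenvalue of $X^*$. The idea of the next lemma is that the stopping criteria compare $y^{k+1}$ with *every* $y$, so we may choose a convenient one. We shift $y^*$ just enough to cancel the slack variables, and (5) then handles the matrix variable.

**Lemma 3.** *Suppose that the dual of (P) is feasible. If $s\in[0,1]$ and $3s\rho d_k\le\lambda_k$, then*

$$d_{k+1}^2\le\Big((1-s)^2+\frac{4\rho^2s^2}{\lambda_k}\Big)d_k^2+e_k^2.\tag{6}$$

*Proof.* Write $\lambda=\lambda_k$. Lemma 1 at $u=u^*$ gives $2\lambda(\theta_k(y^{k+1})-f^*)\le d_k^2-d_{k+1}^2$. By the definition of $e_k$, every $y$ therefore satisfies

$$d_{k+1}^2\le d_k^2+e_k^2-2\lambda\big(\theta_k(y)-f^*\big).\tag{7}$$

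Choose

$$y=y^*-\frac s\lambda B(x^k-x^*),\qquad T=\frac s\lambda\big(X^k-X^*-\mathcal A^TB(x^k-x^*)\big).$$

Since $\mathcal A(X^*)+Bx^*=0$ and $B^TB=\mathbf I$, for all $u\in\mathcal K$ we have

$$\mathcal L(u;y)=\mathcal L(u;y^*)-\langle T,X-X^*\rangle+\frac s\lambda\langle u^k-u^*,u-u^*\rangle.$$

Expanding $\|(u-u^k)+s(u^k-u^*)\|^2\ge0$ gives

$$\frac{\|u-u^k\|^2}{2\lambda}\ge\frac{(2s-s^2)d_k^2}{2\lambda}-\frac s\lambda\langle u^k-u^*,u-u^*\rangle.$$

Adding these two relations and using (4), we obtain

$$\Phi_k(u;y)\ge\frac{(2s-s^2)d_k^2}{2\lambda}+\langle\Sigma-T,X\rangle-\log\det X+\langle T,X^*\rangle.\tag{8}$$

Let $M=(X^*)^{1/2}T(X^*)^{1/2}$. By (2) and the hypothesis on $s$,

$$\|M\|\le\rho\|T\|\le\sqrt2\,s\rho d_k/\lambda\le1/2.$$

Thus $\Sigma-T=\Sigma^{1/2}(\mathbf I-M)\Sigma^{1/2}\succ0$. Applying (5) with $Z=\Sigma-T$ in (8) yields

$$\theta_k(y)-f^*-\frac{(2s-s^2)d_k^2}{2\lambda}\ \ge\ \log\det(\mathbf I-M)+\operatorname{tr}M\ \ge\ -\|M\|^2\ \ge\ -\frac{2\rho^2s^2d_k^2}{\lambda^2}.$$

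The middle step uses $\log(1-t)+t\ge-t^2$ for $|t|\le1/2$. Substituting into (7) proves (6). ∎

Only the endpoints $s=0$ and $s=1$ are needed for the two theorems. They give

$$d_{k+1}^2\le d_k^2+e_k^2\qquad\text{for all }k,\tag{9}$$

$$d_{k+1}\le2\rho\lambda_k^{-1/2}d_k+e_k\qquad\text{if }3\rho d_k\le\lambda_k.\tag{10}$$

Summable sequences tend to zero, so the following statements contain Theorems 2 and 3 of [2].

**Theorem 2.** *Suppose that the dual of (P) is feasible and that (A) holds with $\nu_k\to0$. Then $\{(X^k,x^k)\}\subset\mathcal K$ is bounded and tends to the unique solution of (P).*

*Proof.* By (9), $d_k^2=O(k)$. Since $\lambda_k=2^k\lambda_0$, inequality (10) applies for all large $k$, and its right-hand side tends to zero. ∎

**Theorem 3.** *Suppose that the dual of (P) is feasible and that (B) holds with $\delta:=\limsup_k\delta_k<1/2$. Then $\{(X^k,x^k)\}\subset\mathcal K$ is bounded and tends Q-linearly to the unique solution of (P). More precisely, for all large $k$,*

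$$d_{k+1}\le q_kd_k,\qquad q_k=\frac{2\rho\lambda_k^{-1/2}+\delta_k}{1-\delta_k},\tag{11}$$

*and $\limsup_kq_k=\delta/(1-\delta)<1$. If $\delta_k\to0$, the convergence is Q-superlinear.*

*Proof.* By (B), $e_k\le\delta_k(d_k+d_{k+1})$. Once $\delta_k\le1/2$, inequality (9) gives

$$d_{k+1}^2-d_k^2\le\tfrac14(d_k+d_{k+1})^2,$$

and hence $d_{k+1}\le\frac53d_k$. As $\lambda_k$ doubles at each step, $d_k/\lambda_k\to0$. So (10) applies for all large $k$, and inserting the bound on $e_k$ gives (11). It follows that $d_k\to0$, and in particular the sequence is bounded. ∎

**Remark 1.** Doubling is not essential. Suppose only that $\lambda_k\ge\lambda_0$ for all $k$, and that the tolerances are square-summable. Under (A), inequality (9) gives $d_k^2\le d_0^2+\sum_j\nu_j^2$. Under (B), it gives $d_{k+1}\le\frac{1+\delta_k^2}{1-\delta_k^2}d_k$ once $\delta_k<1$. In both cases there is a $D>0$ with $d_k\le D$ for all $k$. Take

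$$s=\min\Big\{\frac{\lambda_0}{3\rho D},\ \frac{\lambda_0}{\lambda_0+4\rho^2}\Big\}.$$

The coefficient in (6) is then at most $1-s$, so $d_{k+1}\le\sqrt{1-s}\,d_k+e_k$. Under (A), this forces $\limsup_k d_k=0$. Under (B), it gives Q-linear convergence with asymptotic factor at most $\sqrt{1-s}$.

**Remark 2.** The theorem in [2] specifies no contraction factor. The classical route gives one of the same shape as (11), with $\kappa(\kappa^2+\lambda_k^2)^{-1/2}$ in place of $2\rho\lambda_k^{-1/2}$, where $\kappa$ is an error bound constant [10, 14]. That term decays faster in $\lambda_k$, and we do not claim that (11) is sharp. Constant relative tolerances are also known for proximal methods with an additional correction step [12]; Theorem 3 needs no such step.

## 5. CONCLUSION

We have proved all three theorems of [2] by elementary means. The soft-thresholding reduction follows from a termwise comparison of two trace series. Convergence and the linear rate follow from testing the dual function of the subproblem at one shifted multiplier. The same computation shows that, with the doubling rule of [2], absolute tolerances need only tend to zero and relative tolerances may be held at any constant below $1/2$.
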